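# Exactly Conjugate Bayesian Filtering for Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian methods replace the data by a few surrogate statistics and report an approximate posterior. We show that the surrogates can be made exact. Consider i.i.d. data from a correctly specified, smooth, identifiable model with nonsingular information, whose $p$ parameters range over a compact convex set. If the data may be read in shards of random length and processed with auxiliary randomness, there is an additive statistic of fixed dimension whose law is exactly a curved exponential family after every shard. The posterior given this statistic is conjugate and exactly calibrated under every prior.

Dimension $p+2$ suffices to retain any prescribed fraction less than one of the Fisher information, while $p+1$ does not in general. Dimension $O(p^3)$ suffices to retain all of it asymptotically. For continuous positive priors, the conjugate posterior then merges with the full-data posterior in total variation at interior parameter values. Order $p^3$ is necessary for full efficiency in generic models, and with bounded shard lengths no dimension depending only on $p$ suffices. The constructions use the Nash embedding theorems. We make no claim about running time.

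## 1 Introduction

When data arrive as a stream, one would like to update a short summary, discard the observations and still report a valid posterior. Exponential families allow this. By the Darmois–Koopman–Pitman theorem (Koopman, 1936), they are essentially the only smooth models with fixed support that have sufficient statistics of fixed dimension. Online Bayesian computation has therefore been built on approximation.

Sequential Monte Carlo and particle learning propagate samples (Chopin, 2002; Carvalho et al., 2010). Assumed density filtering and streaming variational Bayes project onto a tractable family (Opper, 1998; Broderick et al., 2013), and Lee et al. (2025, 2026) prove Bernstein–von Mises theorems for Gaussian updates of this kind. Huggins et al. (2017) accumulate polynomial approximations to the log-likelihood. Hayashi and Tan (2018) determine the memory needed for asymptotic sufficiency. These guarantees concern errors that are small or vanish in a limit.

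Conditional density filtering (C-DF; Qamar, Guhaniyogi and Dunson, 2014) has a particularly simple design. Each data shard contributes an increment to a surrogate statistic, and the surrogate is then treated as sufficient. This need not give calibrated inference: their probit experiments report coverage of 0.77 and 0.70 for 95% intervals. Their convergence theorem also assumes that a product of plug-in conditionals approaches the posterior. That assumption fails for the mean of a correlated bivariate normal, since the posterior correlation does not decay.

Calibration can be restored by conditioning honestly on a coarser statistic. Cell counts are an example, but the number of cells depends on the model and on the accuracy required. Another route is to transform the observations into exact draws from a different model, as a Bernoulli factory does (Keane and O'Brien, 1994; Nacu and Peres, 2005). For finite experiments and fixed sample sizes, such transformations are governed by Rényi-type divergences (Farooq et al., 2023). Li and Liu (2026) tie exact reproduction under sequential sampling to Kullback–Leibler dominance. On the geometric side, Lê (2005) shows that the information and skewness tensors of any compact statistical manifold are those of a finite model. Matching these tensors does not ensure that one model can be simulated from the other.

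We ask whether a surrogate of fixed dimension can be **exactly conjugate in finite samples and asymptotically lossless**. The answer is yes for every regular model, with a dimension that depends only on $p$. We construct a curved exponential family that has the same Fisher information as the model but no larger divergence between any two parameter values. The stream can then be converted exactly into draws from that family, at asymptotically one observation per draw. We also determine the least dimension that serves all regular models: it is $p+2$ for efficiency arbitrarily close to one, and of order $p^3$ for efficiency equal to one.

Section 2 defines exact filters and gives the algorithm. Section 3 presents examples. Section 4 states the existence theorems and lower bounds, and Section 5 discusses what remains open. Proofs appear in Appendices A and B.

## 2 Exact conjugate filtering

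Let $Y_1,Y_2,\dots$ be independent draws from $P_\theta$, with $\theta\in\Theta\subset\mathbb R^p$. Write $D(\theta,\theta')=\mathrm{KL}(P_\theta\|P_{\theta'})$ and let $I(\theta)$ be the Fisher information. Procedures may use exact real arithmetic and auxiliary random variables whose laws do not depend on $\theta$. Regularity conditions are given in Section 4.1.

### 2.1 Exact surrogate statistics

**Definition.** An *exact filter of dimension $d$* consists of stopping times $1\le N_1\le N_2\le\cdots$ with finite means, states $S_t\in\mathbb R^d$ computed from $Y_1,\dots,Y_{N_t}$ and the auxiliary variables, and a smooth embedding $v:\Theta\to\mathbb R^d$. We require that, for some measures $\nu_t$,

$$
\Pr\nolimits_\theta(S_t\in ds)=\exp\{s\cdot v(\theta)\}\,\nu_t(ds)\qquad\text{for all }\theta\in\Theta,\ t\ge1. \tag{1}
$$

An embedding is injective and has derivative of rank $p$. For every prior $\pi$, (1) gives

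$$
\pi(d\theta\mid S_t)\propto\exp\{S_t\cdot v(\theta)\}\,\pi(d\theta).
$$

This is the true conditional law of $\theta$ given the state. Its credible sets therefore have exactly their nominal probability under the joint law of parameter and data.

Let $D_t(\theta,\theta')$ be the divergence between the laws of $S_t$. Wald's identity and the data processing inequality give

$$
D_t(\theta,\theta')\le E_\theta N_t\cdot D(\theta,\theta'). \tag{2}
$$

The information $J_t(\theta)$ in the state is the Hessian of $D_t(\theta,\cdot)$ at $\theta$.

**Definition.** The *efficiency* at an interior point $\theta$ is

$$
\operatorname{eff}(\theta)=\liminf_{t\to\infty}\ \min_{u\ne0}\frac{u^\top J_t(\theta)u}{E_\theta N_t\cdot u^\top I(\theta)u}\le1 .
$$

The filter is *lossless* if its efficiency is one at every interior point.

### 2.2 The algorithm

Choose a target model $Q_\theta$ with density

$$
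q_\theta(z)=\exp\{s(z)\cdot v(\theta)\},\qquad s(z)\in\mathbb R^d,\quad v\text{ smooth}. \tag{3}
$$

One coordinate of $s$ may equal 1, to carry the normalizing constant.

> **Algorithm 1.** Fix positive integers $m_1,m_2,\dots$ and set $S_0=0$. At step $t$:
>
> 1. Read a new shard and convert it into exact independent draws $Z_1,\dots,Z_{m_t}$ from $Q_\theta$, using Lemma 4.1.
> 2. Set $S_t=S_{t-1}+\sum_j s(Z_j)$. Discard the shard, its length and the $Z_j$.
> 3. Report the posterior proportional to $\exp\{S_t\cdot v(\theta)\}\pi(d\theta)$.

Like a C-DF update, step 1 uses a plug-in estimate. A rarely needed correction, which reads further observations, removes the plug-in error completely.

## 3 Illustrating examples

By Theorem 4.2 below, a regular target gives a lossless filter whenever $D_Q\le D$ and $I_Q=I$. We will use the inequality

$$
\sin^2u\le\frac{u^2}{1+u^2/4}. \tag{4}
$$

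For $u^2\ge4/3$ the right side is at least 1. Otherwise, $\sin^2u\le u^2-u^4/3+2u^6/45\le u^2(1-u^2/4)$.

### 3.1 Cauchy location

Here $I=1/2$ and $D(\theta,\theta+2x)=\log(1+x^2)$ (Chyzak and Nielsen, 2019). Take $Q_\theta=\mathrm N(v(\theta),\mathrm{Id}_4)$, where

$$
v(\theta)=\frac12\Big(\frac{\cos2\theta}{2},\frac{\sin2\theta}{2},\frac{\cos\pi\theta}{\pi},\frac{\sin\pi\theta}{\pi}\Big).
$$

This map is injective and has constant norm, and $I_Q=1/2$. By (4),

$$
D_Q(\theta,\theta+2x)=\frac12\sum_{\omega\in\{2,\pi\}}\frac{\sin^2\omega x}{\omega^2}\le\frac{x^2}{1+x^2}\le\log(1+x^2).
$$

Four running sums thus give a lossless exact filter on any compact interval, although the minimal sufficient statistic is the whole ordered sample.

### 3.2 Poisson regression

Let $y\mid x\sim\mathrm{Poisson}(e^{x\cdot\theta})$, where $x$ is bounded and has a known law $\rho$ with nonsingular second moment matrix. Put $A(\theta)=\int e^{x\cdot\theta}\rho(dx)$. Let $Z$ be the sum of the points of a Poisson process with intensity $e^{x\cdot\theta}\rho(dx)$. Its likelihood is proportional to $\exp\{\theta\cdot Z-A(\theta)\}$, and

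$$
D_Q(\theta,\theta')=A(\theta')-A(\theta)-\nabla A(\theta)\cdot(\theta'-\theta)=D(\theta,\theta').
$$

This gives a lossless exact filter of dimension $p+1$. Ramirez and Paninski (2014) use a likelihood of the same form as an approximation for the raw data.

### 3.3 Latent variable models

Probit regression with covariates as in Section 3.2 is regular. So are finite univariate normal mixtures with positive weights and variances and strictly ordered means. Theorem 4.3 applies to their marginal likelihoods, so no window of latent variables is kept between shards.

## 4 Accuracy and dimension of exact filters

### 4.1 Notation and framework

Throughout, $\Theta$ is compact and convex with nonempty interior. A model is *regular* if the following hold on an open convex set $\Theta^+\supset\Theta$.

1. $P_\theta$ has a positive density $f_\theta$ with respect to a $\sigma$-finite measure on a standard Borel space, and $\log f_\theta(y)$ is $C^\infty$ in $\theta$.
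2. For every compact $K\subset\Theta^+$, $j\ge1$ and $k\ge0$, the function $\sup_K f_\theta\cdot\sup_K|\nabla^j\log f_\theta|^k$ is integrable.
3. The map $\theta\mapsto P_\theta$ is injective, and $I(\theta)$ is positive definite.

Then $D$ is smooth, and on each compact set $D(\theta,\theta')\ge c_0|\theta-\theta'|^2$ for some $c_0>0$. Define the skewness tensor by $T(\delta,\delta,\delta)=E_\theta(\delta\cdot\nabla\log f_\theta)^3$. The Bartlett identities give

$$
D(\theta,\theta+\delta)=\tfrac12I(\delta,\delta)+\tfrac14(\partial_\delta I)(\delta,\delta)-\tfrac1{12}T(\delta,\delta,\delta)+O(|\delta|^4), \tag{5}
$$

uniformly on compact sets.

### 4.2 Finite sample exactness

**Lemma 4.1.** *Let $P$ and $Q$ be regular, with $D_Q\le D$ for all pairs in a neighborhood of $\Theta$. For every $m$ there is a sequential procedure that reads $N\ge m$ observations from $P_\theta$ and returns an exact draw from $Q_\theta^{\otimes m}$, for every $\theta\in\Theta$. Moreover, $\sup_\Theta E_\theta N$ is finite and equals $m+o(m)$.*

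This lemma is a tool, in the spirit of Li and Liu (2026). We need it uniformly over a continuum of parameters, so Appendix B gives a full proof.

**Theorem 4.2.** *Under the conditions of Lemma 4.1, let $Q$ have the form (3). Then Algorithm 1 is an exact filter.*

*If also $I_Q=I$ and $m_t\to\infty$, the filter is lossless. In that case, for every interior $\theta_0$ and every continuous prior density positive at $\theta_0$,*

$$
d_{TV}\big\{\pi(\cdot\mid S_t),\ \pi(\cdot\mid Y_1,\dots,Y_{N_t})\big\}\to0\quad\text{in probability under }\theta_0 . \tag{6}
$$

### 4.3 Main existence result

**Theorem 4.3.** *Let $P$ be any regular model with $p$ parameters.*

*(a) For every $\varepsilon>0$, some version of Algorithm 1 is an exact filter of dimension $p+2$ with efficiency at least $1-\varepsilon$ at every interior point. Its shards have bounded expected length.*

*(b) Some version of Algorithm 1 is a lossless exact filter satisfying (6), of dimension*

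$$
7\binom{p+2}{3}+\frac{3p(p+5)}2+1 .
$$

**Remark.** In (a), the state consists of a counter and a vector in $\mathbb R^{p+1}$ that is exactly Gaussian. This is one coordinate more than a full exponential family needs. In (b), the $m_t$ may grow arbitrarily slowly.

**Remark.** Exactness holds after each completed shard, conditionally on the state. It is not asserted conditionally on the shard lengths, or when the stream is cut at a fixed observation count. The dimension counts what is kept between shards. Processing a shard requires scratch space that depends on the model.

### 4.4 Lower bounds

These bounds apply to all exact filters, including adaptive ones and those that keep the raw data.

**Theorem 4.4.**

*(a) For a regular model, put $D_{\max}=\max_{\Theta\times\Theta}D$ and $V=\int_\Theta\sqrt{\det I}$. Let $\sigma_p$ be the area of the unit $p$-sphere. Every exact filter of dimension at most $p+1$ satisfies*

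$$
\inf_\theta\operatorname{eff}(\theta)\le\frac{p+1}{2}\,D_{\max}\Big(\frac{\sigma_p}{V}\Big)^{2/p}.
$$

*(b) Give the $C^\infty$ topology to the pairs $(I,T)$ of smooth symmetric tensor fields of orders two and three on $\mathbb R^p$, with $I$ positive definite on $\Theta$. Every pair is, on $\Theta$, the information and skewness of a regular model. Outside a meagre set of pairs, every lossless exact filter for such a model has dimension*

$$
d\ge p(p+1)(p+5)/12 .
$$

*(c) For every $k$ there is a regular one-parameter model for which every lossless exact filter with each $N_t$ bounded has dimension at least $k$.*

**Remark.** For Cauchy location on an interval of length $L$, the bound in (a) is $8\pi^2L^{-2}\log(1+L^2/4)$, which tends to zero. The same happens for products of $p$ such models. Hence $p+2$ is optimal in Theorem 4.3(a). Part (c) shows that random, unbounded shard lengths are essential: with them, dimension 17 suffices for every regular one-parameter model.

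## 5 Summary and future work

Conjugate updating does not require the data to come from an exponential family. Every regular model has a surrogate of fixed dimension that is exactly conjugate and asymptotically lossless. Nearly all of the information fits in $p+2$ coordinates. Keeping all of it forces the surrogate to reproduce the skewness tensor, which generically takes order $p^3$ coordinates.

The general constructions are existence results with model-dependent constants, and we have not implemented them. Efficient converters for explicit targets, such as those of Section 3, are a natural next step. The leading constants in the cubic bounds differ by a factor of 14. Unknown covariate laws, misspecified or singular models, and dependent data are not covered.

## Appendix

We write $K$ for a compact convex subset of $\Theta^+$ whose interior contains $\Theta$. Positive constants $c,C$ may change from line to line.

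## A Proofs

### Proof of Theorem 4.2

Successive shards use fresh observations. The first $t$ shards therefore give $n=m_1+\dots+m_t$ independent draws from $Q_\theta$, which proves (1).

Now assume $I_Q=I$ and $m_t\to\infty$, and put $N=N_t$. We have $J_t=nI$, $N\ge n$ and $E_\theta N/n\to1$. Thus the filter is lossless, and $N/n\to1$ in probability.

Fix $h\in\mathbb R^p$ and let $\theta'=\theta_0+h/\sqrt n$. Let $\Lambda_Y$ and $\Lambda_Z$ be the likelihood ratios of $\theta'$ to $\theta_0$ for the stopped data and for the $n$ converted draws. Since $\Lambda_Z=E_{\theta_0}(\Lambda_Y\mid Z)$, the ratio $R=\Lambda_Y/\Lambda_Z$ has mean one. Wald's identity gives

$$
E_{\theta_0}(R-1-\log R)=E_{\theta_0}N\cdot D(\theta_0,\theta')-nD_Q(\theta_0,\theta')\to0 .
$$

So $R\to1$ in probability.

Let $\Xi_Y,\Xi_Z$ be the total scores at $\theta_0$. Taylor expansion and the strong law show that each log-likelihood ratio equals $h\cdot\Xi/\sqrt n-h^\top Ih/2+o_P(1)$. As $h$ was arbitrary,

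$$
(\Xi_Y-\Xi_Z)/\sqrt n\to0\quad\text{in probability}. \tag{7}
$$

For any regular model, let $L_k$ be the log-likelihood ratio of $k$ observations relative to $\theta_0$. The uniform strong law gives $L_k/k\to-D(\theta_0,\cdot)$ in $C^2(\Theta)$ almost surely. Hence the maximizer $\hat\theta_k$ tends to $\theta_0$, and eventually

$$
L_k(\theta)-L_k(\hat\theta_k)\le-ck|\theta-\hat\theta_k|^2\quad\text{on }\Theta .
$$

By dominated convergence, the posterior is almost surely within $o(1)$ in total variation of $\mathrm N(\hat\theta_k,I^{-1}/k)$. Also $\hat\theta_k-\theta_0=(I+o(1))^{-1}\nabla L_k(\theta_0)/k$.

These are almost sure statements, so they apply to $P$ at $k=N$ as well as to $Q$ at $k=n$. By (7), tightness of $\Xi_Z/\sqrt n$ and $N/n\to1$, the two normal laws merge. This proves (6). ∎

### Proof of Theorem 4.3

We use two embedding theorems for a closed smooth Riemannian manifold of dimension $p$.

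- Every strictly short embedding into $\mathbb R^{p+1}$ is a uniform limit of $C^1$ isometric embeddings (Nash, 1954; Kuiper, 1955).
- There is a smooth isometric embedding into any ball of $\mathbb R^{p(3p+11)/2}$, however small (Nash, 1956).

We apply them to the sphere $\mathbb R^p\cup\{\infty\}$, extending metrics from $K$ by a partition of unity. Fix $c_0$ with $D(\theta,\theta+\delta)\ge c_0|\delta|^2$ on $K$, so that $I\succeq2c_0\mathrm{Id}$.

The model $\mathrm N(\varphi(\theta),\mathrm{Id})$ has information $g=\nabla\varphi^\top\nabla\varphi$, zero skewness, and divergence

$$
\tfrac12|\varphi(\theta+\delta)-\varphi(\theta)|^2\le\tfrac12\int_0^1g_{\theta+s\delta}(\delta,\delta)\,ds . \tag{8}
$$

**Part (a).** Take $\varepsilon<1/3$ and use the metric $(1-2\varepsilon)I$. A small round embedding of the sphere is strictly short, so there are $C^1$ isometric embeddings of arbitrarily small diameter. In the $C^1$ topology, smooth maps are dense and embeddings are open. For any $\rho>0$ we thus obtain a smooth embedding $\varphi$ of diameter less than $\rho$ with

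$$
(1-3\varepsilon)I\preceq\nabla\varphi^\top\nabla\varphi\preceq(1-\varepsilon)I\quad\text{on }K .
$$

Let $Q_\theta=\mathrm N(\varphi(\theta),\mathrm{Id}_{p+1})$. By (5) and (8), $D_Q\le D$ when $|\delta|\le r$, for some $r>0$ independent of $\rho$. Taking $\rho^2\le2c_0r^2$ gives the same inequality when $|\delta|>r$.

Use $v=(\varphi,-|\varphi|^2/2)$ and a constant $m_t=m$ large enough that $E_\theta N\le(1+\varepsilon)m$. The efficiency is at least $(1-3\varepsilon)/(1+\varepsilon)$, and $\varepsilon$ is arbitrary.

**Part (b).** The target has three independent components, so their divergences, informations and skewnesses add. Treating skewness and information separately follows Lê (2005). The additional task is to keep the total divergence below $D$ everywhere.

*Step 1: matching the skewness.* Choose linear forms $x_i$, $1\le i\le\binom{p+2}3$, whose cubes form a basis of the cubic forms. Write $T=\sum_i\alpha_i(\theta)(dx_i)^3$. For $\omega\ge1$ and $k=1,\dots,7$, put $u=\omega x_i(\theta)+2\pi k/7$ and

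$$
\chi_{ik}=\omega^{-1}\big\{b+\tfrac2{21}\alpha_i\sin2u+\sin u\big\},\qquad b=2+\max_{i}\max_K|\alpha_i| .
$$

Then $1/\omega\le\chi_{ik}\le C/\omega$, and

$$
d\chi_{ik}=\big(\tfrac4{21}\alpha_i\cos2u+\cos u\big)dx_i+\tfrac2{21\omega}\sin2u\;d\alpha_i
$$

is bounded uniformly in $\omega$.

The cube of this form is a trigonometric polynomial in $u$ of degree at most six. Its average over the seven phases is therefore its constant term. The only contribution to that term comes from $\cos2u\cos^2u$, which has mean $1/4$. Hence

$$
\sum_k(d\chi_{ik})^3=7\cdot3\cdot\tfrac4{21}\cdot\tfrac14\,\alpha_i(dx_i)^3=\alpha_i(dx_i)^3 .
$$

A Poisson variable with mean $\lambda=(\chi/3)^3$ has skewness $(d\lambda)^3/\lambda^2=(d\chi)^3$. Its divergence is at most $(\lambda-\lambda')^2/\lambda'\le C|\delta|^2/\omega$.

Let the first component consist of independent Poisson variables, one for each $\chi_{ik}$. Its skewness is $T$. Fix $\omega$ so large that its divergence satisfies $D_1\le c_0|\delta|^2/4$. Its information then satisfies $I_1\preceq(c_0/2)\mathrm{Id}$.

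*Step 2: matching most of the information.* The metric $I_2=I-I_1-(c_0/2)\mathrm{Id}$ is positive definite. Let the second component be $\mathrm N(\varphi(\theta),\mathrm{Id})$, where $\varphi$ is a Nash embedding for $I_2$ of diameter at most $\rho$. Put $\Delta=D-D_1-D_2$.

By (5) and (8), there is an $r>0$, independent of $\varphi$, such that $\Delta\ge c_0|\delta|^2/8$ for $|\delta|\le r$. Choosing $\rho^2\le c_0r^2$ extends this bound to all pairs in $K$.

The information still missing is constant, and no skewness is missing. By (5), $\Delta\ge c_0|\delta|^2/4-B|\delta|^4$ for some $B>0$. Put $B'=8B/c_0$. Using the first bound when $B'|\delta|^2\ge1$ and the second otherwise, we get

$$
\Delta\ge\frac{c_0}{4}\,\frac{|\delta|^2}{1+B'|\delta|^2}. \tag{9}
$$

*Step 3: supplying the remainder.* Let the third component be normal with identity covariance and mean

$$
\sqrt{c_0/2}\;\Omega^{-1}(\cos\Omega\theta_j,\ \sin\Omega\theta_j)_{j\le p}.
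$$

Its information is $(c_0/2)\mathrm{Id}$. By (4) and concavity,

$$
D_3=\frac{c_0}{\Omega^2}\sum_j\sin^2\frac{\Omega\delta_j}2
\le\frac{c_0}4\sum_j\frac{\delta_j^2}{1+\Omega^2\delta_j^2/16}
\le\frac{c_0}4\,\frac{|\delta|^2}{1+\Omega^2|\delta|^2/(16p)} .
$$

With $\Omega^2=16pB'$, (9) gives $D_3\le\Delta$.

The product $Q$ thus has $I_Q=I$ and $D_Q\le D$ on $K$. It is regular, with identifiability supplied by $\varphi$. It has the form (3), with $7\binom{p+2}3$ Poisson coordinates, $p(3p+11)/2+2p$ normal coordinates and one counter. Theorem 4.2 completes the proof. ∎

### Proof of Theorem 4.4

**Lemma A.1.** *If $\operatorname{eff}(\theta)\ge e$, there is a vector $a$ in the span of the differences of $v$ such that $H(\theta')=a\cdot\{v(\theta)-v(\theta')\}$ satisfies*

$$
0\le H\le D(\theta,\cdot)\ \text{ on }\Theta,\qquad\nabla^2H(\theta)\succeq eI(\theta).
$$

*Proof.* By (2), the log-likelihood ratios $S_t\cdot\{v(\theta)-v(\theta')\}$ are integrable under $\theta$. So $D_t(\theta,\cdot)/E_\theta N_t$ has the form of $H$, and it lies between $0$ and $D(\theta,\cdot)$. These functions form a bounded sequence in a finite-dimensional space of smooth functions. Take a convergent subsequence. ∎

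**Part (a).** Suppose $\operatorname{eff}\ge e>0$ throughout the interior. The vector $a=a(\theta)$ is nonzero and orthogonal to the tangent space of $v$. Hence $d=p+1$, and the convex hull $\mathcal B$ of $v(\Theta)$ has nonempty interior.

The conclusion of Lemma A.1 is invariant under affine changes of $v$. By John's ellipsoid theorem, we may assume that $\mathcal B$ lies between concentric balls of radii $1$ and $p+1$. Now $a$ is an outer normal of $\mathcal B$ at $v(\theta)$, and $2|a|\le\max H\le D_{\max}$. The second fundamental form therefore satisfies

$$
\mathrm{II}=-\frac{a}{|a|}\cdot\nabla^2v\succeq\frac{2e}{D_{\max}}\,I .
$$

By invariance of domain, $v(\operatorname{int}\Theta)$ is open in $\partial\mathcal B$. Its Gauss map is injective. Indeed, two points with the same outer normal would be joined by a segment in $\partial\mathcal B$, contradicting $\mathrm{II}\succ0$.

Put $G=\nabla v^\top\nabla v$. Surface area is monotone under inclusion of convex bodies, so $\int\sqrt{\det G}\le(p+1)^p\sigma_p$. The area of the Gauss image is $\int\det\mathrm{II}/\sqrt{\det G}\le\sigma_p$. The Cauchy–Schwarz inequality gives

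$$
(2e/D_{\max})^{p/2}V\le\int\sqrt{\det\mathrm{II}}\le(p+1)^{p/2}\sigma_p .
$$

**Part (b).** To realize a pair $(I,T)$, use Step 1 above with $\omega$ large, followed by a Nash embedding for $I-I_1$.

For the lower bound we count jets, as Amari and Armstrong (2014) do for Hessian metrics. If the filter is lossless, $D(\theta,\cdot)-H$ is nonnegative and vanishes to second order at $\theta$. Its cubic term must vanish too. By (5),

$$
I=-a\cdot\nabla^2v,\qquad
T(\delta,\delta,\delta)=3(\partial_\delta I)(\delta,\delta)+2a\cdot\nabla^3v(\delta,\delta,\delta). \tag{10}
$$

This linear system for $a$ has smooth coefficients and is solvable at every interior point. On the nonempty open set where its rank is maximal, the Moore–Penrose solution $a(\theta)$ is smooth.

On that set, (10) expresses the $k$-jet of $(I,T)$ as a fixed polynomial function of the $(k+3)$-jet of $(a,v)$. The pair $(I,T)$ has $M=p(p+1)(p+5)/6$ components. If $2d<M$, then for large $k$

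$$
2d\binom{p+k+3}{p}<M\binom{p+k}{p}.
$$

The attainable jets then lie in the zero set of a nonzero polynomial.

The pairs whose jet at a given point avoids this zero set form an open dense set. Intersect these sets over all rational interior points and all $d<M/2$. For a pair in the intersection, (10) has no smooth solution on any open subset of $\Theta$.

**Part (c).** Use outcomes $0,\dots,k$, with probabilities

$$
\mu_j(\theta)=c\,(e^{\lambda_{2j-1}\theta}+e^{\lambda_{2j}\theta}),\qquad1\le j\le k .
$$

Here $c$ is small, and the $\lambda_i$ are positive and linearly independent over $\mathbb Q$. The model is regular. The $2k$ functions $(\mu,\dot\mu)$ are an invertible linear transform of the exponentials, so they are algebraically independent on every interval.

If $N_t$ is bounded, the filter can be run under any probability vector $\mu$ in the open simplex. Summing over input words shows that $S_t$ has a density $F_{t,s}(\mu)$ that is a positive polynomial in $\mu$. By (1), for almost every $s$,

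$$
\nabla\log F_{t,s}(\mu(\theta))\cdot\dot\mu(\theta)=s\cdot\dot v(\theta)\quad\text{for all }\theta .
$$

By algebraic independence, a rational vector field is determined by its inner product with $\dot\mu$ along the curve. Hence all the fields $\nabla\log F_{t,s}$ lie in the span of $d$ fixed rational fields $X_1,\dots,X_d$.

Let $H_t(\mu)$ be the information about $\mu$ in $S_t$, and $G(\mu)$ the information in one observation. The range of $H_t$ lies in the span of the $X_i(\mu)$, and $H_t\preceq E_\mu N_t\cdot G$. At $\mu=\mu(\theta)$, let $H$ be a subsequential limit of $H_t/E_\theta N_t$. Losslessness gives $\dot\mu^\top(G-H)\dot\mu=0$. Since $G-H\succeq0$, we obtain $G\dot\mu=H\dot\mu$.

If $d<k$, some nonzero polynomial vector field $w$ is orthogonal to every $X_i$. Then $w(\mu)^\top G(\mu)\dot\mu=0$ along the curve. As $G$ is rational and invertible, this contradicts algebraic independence. ∎

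## B The conversion step

We prove Lemma 4.1. Choose $K$ inside the neighborhood on which $D_Q\le D$, and fix $\varepsilon\in(0,1)$. It suffices to obtain finite expected cost for every $m$, and cost at most $(1+3\varepsilon)m$ for large $m$. *Cost* means the number of observations read. Constants may depend on the models, $K$ and $\varepsilon$. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$.

### B.1 Reduction to finitely many outcomes

Take refining finite partitions $\Pi$ that generate the $\sigma$-field, and discard null cells. Consider the compact set of triples $(\theta,u,s)$ with $|u|=1$, $s\ge0$ and $\theta,\theta+su\in K$. On this set the functions $D^\Pi(\theta,\theta+su)/s^2$, extended by $u^\top I^\Pi u/2$ at $s=0$, are continuous. By martingale convergence they increase to the corresponding function for $P$, which is continuous and positive. Dini's theorem gives a partition with $(1+\varepsilon)D^\Pi\ge D$ on $K$.

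From now on $P$, $f$, $D$ and $I$ refer to the partitioned model. Its probability vector $\mu(\theta)$ satisfies $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$. With $n=\lceil(1+2\varepsilon)m\rceil$,

$$
nD(\theta,\theta')-mD_Q(\theta,\theta')\ge cm|\theta-\theta'|^2\quad\text{on }K . \tag{11}
$$

Write $x_k$ for the cell frequencies of the first $k$ observations in a fresh sample.

### B.2 Three auxiliary lemmas

The first lemma combines the hypergeometric comparison of Nacu and Peres (2005) with the randomized telescoping of Rhee and Glynn (2015). See also Holtz et al. (2011).

**Lemma B.1.** *Let $g:K\to[\gamma,1-\gamma]$ satisfy $|\nabla^jg|\le L^j$ for $j\le3$, where $L\ge1$. A coin with probability $g(\theta)$, $\theta\in\Theta$, can be generated at expected cost $CL^2/\gamma$.*

*Proof.* Nearest-point projection gives a smooth left inverse of $\mu$ near $\mu(\Theta)$. Compose $g$ with it, and interpolate to $1/2$ using a fixed cutoff. This gives a function $G$ on the simplex with values in $[\gamma,1-\gamma]$, with $G\circ\mu=g$ on $\Theta$, and with $|\nabla^jG|\le CL^j$. Put $\Sigma(x)=\operatorname{diag}(x)-xx^\top$ and

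$$
G_k=G(x_k)-\frac1{2k}\operatorname{tr}\{\nabla^2G(x_k)\Sigma(x_k)\}.
$$

Given $x_{2k}$, the law of $x_k$ is hypergeometric and free of $\theta$. It has mean $x_{2k}$, covariance $\Sigma(x_{2k})/(2k-1)$ and third absolute central moment $O(k^{-3/2})$. Taylor expansion therefore gives

$$
\Delta_k:=G_{2k}-E(G_k\mid x_{2k})=O(L^3k^{-3/2}).
$$

Let $k_j=2^jk_0$, and draw $J\ge0$ with probabilities $w_j\propto2^{-5j/4}$. By telescoping, $G_{k_0}+\Delta_{k_J}/w_J$ has mean $g(\theta)$. It lies in $[0,1]$ when $k_0$ is a large multiple of $L^2/\gamma$. Flip a coin with this probability. The expected cost is $\sum_j2k_jw_j=O(k_0)$. ∎

**Lemma B.2.** *Let $\rho_\theta(z)>0$ satisfy $|\nabla^j\log\rho_\theta(z)|\le H(z)$ on $K$ for $1\le j\le3$, where $H\ge1$. Put $M=\sup_K\int\rho_\theta H^{p+2}$. If $M\le c$, there is a procedure of expected cost $CM$ that returns $z$ with subprobability density $\rho_\theta$ and otherwise reports failure.*

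*Proof.* Put $\bar\rho=\sup_K\rho_\theta$. The Lipschitz bound gives $\bar\rho\le CH^p\int_K\rho_\theta\,d\theta$. Hence $\int\bar\rho H^2\le CM\le1/3$.

Propose $z$ with subprobability density $3\bar\rho$. The function $\psi=\log(3\bar\rho/\rho_\theta)$ lies in $[1,\Lambda/2]$, where $\Lambda=CH(z)$. Lemma B.1 provides a $\psi/\Lambda$-coin at cost $O(\Lambda)$. Flip a $\mathrm{Poisson}(\Lambda)$ number of these coins and accept if none shows heads, as in Beskos et al. (2006). Acceptance has probability $e^{-\psi}$ and costs $O(H^2)$. ∎

Let $F(z)=1+\max_{1\le j\le6}\sup_K|\nabla^j\log q_\theta(z)|$. Apply Lemma B.2 to a small constant multiple of $q_\theta$, and repeat until success. This *crude sampler* draws from $Q_\theta^{\otimes m}$ at cost $O(m)$. It settles small $m$, after padding to ensure $N\ge m$.

Henceforth $m$ is large and $\ell=\log m$.

**Lemma B.3.** *Let $X$ be $m^{-1/2}$ times a sum of at most $Cm$ i.i.d. vectors bounded by $Cm^{1/100}$. Suppose its mean and covariance are within $Cm^{-2/5}$ of $a$ and $\Sigma$. If $|a|,|b|\le\ell^7$, $c\,\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$ and $0\preceq M\preceq C\,\mathrm{Id}$, then*

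$$
Ee^{b\cdot X-X^\top MX/2}=\{1+O(m^{-1/3})\}\,Ee^{b\cdot X_0-X_0^\top MX_0/2},\qquad X_0\sim\mathrm N(a,\Sigma).
$$

*Proof.* Put $\lambda=(\mathrm{Id}+M\Sigma)^{-1}(b-Ma)$ and $x_*=a+\Sigma\lambda$. Then $|\lambda|\le C\ell^7$. Up to a constant, the exponent equals

$$
\lambda\cdot x-(x-x_*)^\top M(x-x_*)/2 .
$$

The cumulant generating function of $X$ has third derivatives $O(m^{-0.47})$. Hence $Ee^{\lambda\cdot X}=\{1+O(m^{-1/3})\}Ee^{\lambda\cdot X_0}$.

After tilting by $e^{\lambda\cdot x}$, the law of $X_0$ is $\mathrm N(x_*,\Sigma)$. The variable $X$ is still an i.i.d. sum, with mean and covariance within $O(m^{-1/3})$ of these values. The remaining factor $\exp\{-(x-x_*)^\top M(x-x_*)/2\}$ has three bounded derivatives, and its Gaussian mean is at least $c$. Lindeberg's replacement argument finishes the proof. ∎

### B.3 A first attempt

Use $\lceil m/\ell\rceil$ observations to compute a point $\tau\in\Theta$ for which $\mu(\tau)$ is nearest to the cell frequencies. Write $h=\sqrt m(\theta-\tau)$. Hoeffding's inequality gives

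$$
\Pr\nolimits_\theta(|h|>\ell^2)\le Ce^{-c\ell^3}. \tag{12}
$$

Now fix $\tau$. The remaining steps use fresh observations and are exact whatever the value of $\tau$.

The first attempt is the Gaussian coupling of local asymptotic normality (Le Cam, 1986). Let $y$ consist of $n$ observations, let $z=(z_1,\dots,z_m)$, and let $f_\theta(y),q_\theta(z)$ denote product densities. Put

$$
A=\frac nmI(\tau),\quad B=I_Q(\tau),\quad U=\frac{A^{-1}\nabla\log f_\tau(y)}{\sqrt m},\quad W=\frac{B^{-1}\nabla\log q_\tau(z)}{\sqrt m}.
$$

By (11), $\Gamma=B^{-1}-A^{-1}\succeq c\,\mathrm{Id}$. With $\phi_\Sigma$ the $\mathrm N(0,\Sigma)$ density, define

$$
\kappa(U,W)=\phi_\Gamma(W-U)/\phi_{B^{-1}}(W).
$$

Its mean over $W\sim\mathrm N(0,B^{-1})$ is 1. Its mean over $U\sim\mathrm N(h,A^{-1})$ is $\exp(h^\top BW-h^\top Bh/2)$.

Let $\mathcal Y=\{|x_n-\mu(\tau)|\le\ell^6/\sqrt m\}$. Let $\mathcal Z$ be the set on which

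$$
|W|\le\ell^5,\qquad\max_jF(z_j)\le m^{1/100},\qquad
\sup_{\theta\in K}\big|m^{-1}\nabla^2\log q_\theta(z)+\nabla_\theta^2D_Q(\tau,\theta)\big|\le m^{-2/5}.
$$

For $|h|\le\ell^4$, the probability of $\mathcal Z^c$ under $Q_\theta^{\otimes m}$ is negligible. The moments of $F$ control the second condition. Conditionally on it, Bernstein's inequality controls the first, and Hoeffding's inequality on an $m^{-1}$-net controls the third.

On $\mathcal Y$ and $\mathcal Z$ we have $|U|\le C\ell^6$ and, for all $\theta\in K$,

$$
\log\frac{f_\theta}{f_\tau}=-nD(\tau,\theta)+O(\ell^6|h|),\qquad
\log\frac{q_\theta}{q_\tau}=h^\top BW-mD_Q(\tau,\theta)+O(m^{-2/5}|h|^2). \tag{13}
$$

Also $\sup_U\kappa\le e^{C\ell^{10}}$ on $\mathcal Z$.

Put $\eta=m^{-1/8}$. Apply Lemma B.3 to $W$ under $Q_\tau^{\otimes m}$, conditioned on $\max_jF(z_j)\le m^{1/100}$. This gives $\int_{\mathcal Z}q_\tau\kappa\le1+O(m^{-1/3})$ for $y\in\mathcal Y$.

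The following attempt is therefore well defined. Read $y$. If $y\in\mathcal Y$, return $z$ with subprobability density $(1-\eta)q_\tau\kappa1_{\mathcal Z}$. In all remaining cases, report failure.

The output has density $(1-\eta)q_\theta w$, where

$$
w(\theta,z)=1_{\mathcal Z}(z)\,\frac{q_\tau(z)}{q_\theta(z)}\sum_{y\in\mathcal Y}f_\theta(y)\kappa(U,W).
$$

We claim that, for $z\in\mathcal Z$,

$$
w\le1+\eta^2\ \text{ on }K,\qquad|w-1|\le\eta^2\ \text{ when }|h|\le3\ell^4 . \tag{14}
$$

For $|h|\le\ell^7$, Lemma B.3 applied to $U$, together with (13), shows that $w$ would equal $1+O(m^{-1/3})$ if the sum ran over all $y$. Restricting to $\mathcal Y$ only lowers it. When $|h|\le3\ell^4$, Hoeffding's inequality bounds the loss by $e^{C\ell^{10}-c\ell^{12}}$. For $|h|>\ell^7$, (11) and (13) give

$$
\log w\le C\ell^{10}+C\ell^6|h|-c|h|^2<0 .
$$

This proves (14).

Next we bound derivatives on $\mathcal Z$. The function $w$ is a positive combination of functions $e^\lambda$, with $\lambda=\log f_\theta(y)-\log q_\theta(z)$. On $K$ we have $|\nabla^j\lambda|\le Cm^{1.01}$ for $1\le j\le6$. Since $w\le2$, its first six derivatives are bounded by a power of $m$.

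Put $L=m^{0.51}$. For $|h|\le3\ell^4$ we also have $|\nabla\lambda|\le C\ell^6\sqrt m\le L$, and so $|\nabla^6w|\le CL^6$. The Landau–Kolmogorov inequality on balls of radius $1/L$, applied with (14), gives

$$
|\nabla^jw|\le C\eta^{2(1-j/6)}L^j\le C\eta L^j,\qquad1\le j\le3,\quad|h|\le2\ell^4 . \tag{15}
$$

### B.4 Exact correction

The density still missing is

$$
r_\theta=q_\theta\{1-(1-\eta)w\}=:\eta\,q_\theta R .
$$

Its mass $\alpha(\theta)$ is the probability that the first attempt fails. After a failure, it suffices to draw from $r_\theta/\alpha(\theta)$.

By (14), $1/2\le R\le1/\eta$ everywhere. For $z\in\mathcal Z$ and $|h|\le2\ell^4$, (14) and (15) give $|R-1|\le\eta$ and $|\nabla^jR|\le CL^j$ for $j\le3$.

Put $\beta=e^{-\ell^2}$ and

$$
G(\theta)=\Pr\nolimits_\theta\{|x_m-\mu(\tau)|\le\ell^3/\sqrt m\}.
$$

A $G$-coin costs $m$ observations. We have $G\ge1/2$ for $|h|\le\ell^2$, and $G\le e^{-c\ell^8}$ for $|h|\ge\ell^4$. Also $|\nabla^jG|\le Cm^jG$ for $j\le3$.

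Let $\chi\in[0,1]$ be a fixed smooth function of $h/\ell^4$, equal to 1 for $|h|\le\ell^4$ and to 0 for $|h|\ge2\ell^4$. Set $g=1_{\mathcal Z}\{1+\chi(R-1)\}$. Then

$$
(G+\beta)q_\theta R=Gq_\theta g+\rho_\theta,\qquad
\rho_\theta=\begin{cases}q_\theta\{\beta R+G(1-\chi)(R-1)\},&z\in\mathcal Z,\\ q_\theta(G+\beta)/\eta,&z\notin\mathcal Z.\end{cases} \tag{16}
$$

Both terms on the right can be simulated.

*The first term.* Draw $z$ with the crude sampler. Accept if $z\in\mathcal Z$ and both a $G$-coin and a $g/2$-coin show heads. On $\mathcal Z$, $g/2\in[1/4,3/4]$ and $|\nabla^jg|\le CL^j$. By Lemma B.1, this produces the density $Gq_\theta g/2$ at cost $O(L^2)$.

*The second term.* On $\mathcal Z$, the function $G(1-\chi)(R-1)$ and its first three derivatives are $o(\beta)$. Thus $\rho_\theta/(\beta q_\theta)$ lies in $[1/4,2/\eta]$ there, with derivatives bounded by a power of $m$. The derivatives of $\log(G+\beta)$ are also polynomially bounded. We may therefore take $H=m^C+\sum_jF(z_j)$ in Lemma B.2, and

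$$
\int\rho_\theta H^{p+2}\le\frac2\eta\Big\{\beta\,E_\theta H^{p+2}+G(\theta)\,E_\theta(H^{p+2};\mathcal Z^c)\Big\}.
$$

This is negligible, uniformly on $K$. For $|h|\le\ell^4$, use the Cauchy–Schwarz inequality and the negligible probability of $\mathcal Z^c$. For larger $|h|$, use the bound on $G$. So $\rho_\theta$ can be produced at cost $o(1)$.

Define a trial that runs the first procedure with probability $1/2$, runs the second with probability $1/4$, and otherwise fails. By (16), its output density is $(G+\beta)r_\theta/(4\eta)$. Repeating trials until one succeeds gives an exact draw from $r_\theta/\alpha$. The overall output density is then $(1-\eta)q_\theta w+r_\theta=q_\theta$.

The correction is needed with probability $\alpha$. By Wald's identity, its contribution to the expected cost is at most

$$
\alpha\cdot\frac{4\eta}{(G+\beta)\alpha}\cdot CL^2\le\frac{Cm^{0.9}}{G+\beta}.
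$$

For $|h|\le\ell^2$ this is $o(m)$. By (12), the remaining values of $\tau$ contribute at most $Cm\,e^{\ell^2-c\ell^3}=o(1)$. The total expected cost is $\lceil m/\ell\rceil+n+o(m)\le(1+3\varepsilon)m$, uniformly on $\Theta$. ∎
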